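\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Sharp Bounds for Convex Confidence Regions\\ of Position and Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A particle on the line, not entangled with any reference system, is shifted by unknown amounts in position and momentum and is then measured. We determine the smallest area of a convex confidence region for the shift, optimized over all probe states and measurements, as the error probability $\eps$ tends to zero. It is $\frac{\pi^2}{2\Cl(\pi/3)}\hbar\log(1/\eps)$ up to a term of order $\hbar\log\log(1/\eps)$, where $\Cl$ is Clausen's function. This is $22.6\%$ below the area achieved with Gaussian states, and the triangle is the only asymptotically optimal convex shape. For centrally symmetric convex regions, $\Cl(\pi/3)$ is replaced by Catalan's constant and parallelograms are optimal. The lower bounds come from a connection with the Monge--Amp\`ere equation: the error exponent of a convex region is at most the depth of the solution on that region. We also prove that non-convex regions achieve a strictly smaller leading constant, so that at high confidence no convex region is optimal among all regions. The best constant for unrestricted regions remains open.
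\end{abstract}

\begin{IEEEkeywords}
Quantum parameter estimation, confidence regions, uncertainty principle, error exponents, ambiguity function, Monge--Amp\`ere equation, dilogarithm.
\end{IEEEkeywords}

\section{Introduction and Summary of Results}

A force acting on a particle, or a weak signal entering a mode of light, shifts the quantum state in phase space. Since position and momentum do not commute, a measurement of the particle cannot reveal both components of the shift exactly \cite{arthurskelly}. If accuracy is judged by a mean-square error, the best scheme has long been known: one prepares a Gaussian state and performs a Gaussian measurement \cite{holevo}. A confidence region gives a different kind of guarantee. It must contain the true shift except with a small probability $\eps$, and so its size is governed by the tails of the error distribution.

Walter and Renes \cite{walterrenes} used hypothesis testing to bound the volume of quantum confidence regions from below, and they evaluated their bound for compact groups. They closed by asking for the minimal size of confidence regions for position and momentum shifts, which they expected to be of order $\hbar$. The order is easy to confirm. For a particle without an entangled reference, the minimal area lies between $2\pi\hbar(1-\eps)$ and $2\pi\hbar\log(1/\eps)$ (Section~\ref{sec:estimators}). The first value is the analog of their state-independent bound, and the second is achieved by a Gaussian scheme that reports discs. The two are far apart when $\eps$ is small, which is where confidence regions are used. Excluding a reference is necessary, because two-mode squeezing makes the area arbitrarily small.

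The problem is equivalent to asking how much of a cross-ambiguity function can be concentrated on a set of given area, a question also studied in radar theory and harmonic analysis \cite{nrt}. Gaussians are extremal in several related problems. They optimize the $L^p$ norms and the entropy \cite{lieb}. They are optimal for ellipses \cite{flandrin,liebostrover,nicola26}. They are optimal among all sets of given area if either the probe or the measurement is required to be Gaussian \cite{nicolatilli}. In general, however, they are not optimal. This was shown recently in \cite{nicola26}, which thereby refutes the Wigner majorization conjecture of \cite{vjc} for beam-splitter states. In the other direction, uncertainty principles of Nazarov's type \cite{nazarov,jaming} give exponential lower bounds on tails, with unspecified constants in the exponent. To our knowledge, the true exponential rate had not been found for any class of shapes beyond ellipses.

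\medskip

In this work we find it for convex regions. Let $A_{\text{conv}}(\eps)$ be the least area with which a scheme reporting convex regions can guarantee error probability $\eps$ for every shift. Define $A_{\text{sym}}(\eps)$ in the same way for centrally symmetric convex regions, that is, for error bars given by a norm. Write $L=\log(1/\eps)$ and $\Cl(x)=\sum_{k\ge1}k^{-2}\sin kx$. We prove that, as $\eps\to0$,
\begin{align}
\label{intro:conv}
A_{\text{conv}}(\eps)&=\frac{\pi^2\hbar}{2\Cl(\pi/3)}\,L+O(\hbar\log L),\\
\label{intro:sym}
A_{\text{sym}}(\eps)&=\frac{\pi^2\hbar}{2\Cl(\pi/2)}\,L+O(\hbar\log L)
\end{align}
(Theorem~\ref{thm:main}). Here $\Cl(\pi/3)=1.0149\ldots$ is the volume of the regular ideal hyperbolic tetrahedron, and $\Cl(\pi/2)=0.9159\ldots$ is Catalan's constant. The leading terms are $0.7738\ldots$ and $0.8574\ldots$ times the Gaussian area $2\pi\hbar L$. They are attained by triangles and by parallelograms, respectively. Convex regions that attain the leading term of \eqref{intro:conv} must become triangular (Corollary~\ref{cor:rigid}). The constant in \eqref{intro:sym} also gives the sharp tail exponent over convex sets for the ambiguity function of a single waveform (Corollary~\ref{cor:radar}).

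The proof has three steps. The first is a lower bound for each individual shape. For a convex body $K$, let $\phi_K$ be the convex solution of
\begin{equation}
\label{intro:ma}
\det\nabla^2\phi_K=1\ \text{ inside }K,\qquad \phi_K=0\ \text{ on }\partial K,
\end{equation}
and call $c(K)=-\min\phi_K$ the \emph{depth} of $K$. In units where $\hbar=1$, any scheme that reports translates of a convex body $K$ of area $\abs K\ge400$ has error probability
\begin{equation}
\label{intro:lower}
\eps\ge10^{-4}\abs K^{-11}e^{-c(K)}
\end{equation}
(Theorem~\ref{thm:lower} in Section~\ref{sec:lower}). The idea is that Heisenberg's inequality constrains every exponential tilt of the error distribution. It therefore becomes a Monge--Amp\`ere inequality for the cumulant generating function. Good schemes may have heavy tails outside $K$, so we establish this for the distribution restricted to $K$.

The second step is geometric (Section~\ref{sec:shapes}). We show that triangles are the deepest convex bodies of a given area, and that parallelograms are deepest among the symmetric ones (Theorem~\ref{thm:shapes}). The closest earlier result is Gu's theorem that triangles minimize the Monge--Amp\`ere eigenvalue \cite{gu}, which concerns a different functional. Our argument uses the classical partial Legendre transform, together with a decomposition along parallel chords in the spirit of Rogers and Shephard \cite{rogersshephard}.

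The third step is to construct probes that attain \eqref{intro:lower}, up to a polynomial factor, for triangles and parallelograms (Theorem~\ref{thm:achieve} in Section~\ref{sec:achieve}). Their wave functions are modeled on the quantum dilogarithm \cite{faddeevkashaev}, although the analysis needs only Stirling's formula and Cauchy's theorem.

Knowing the exact constant in \eqref{intro:conv} also tells us something about the unrestricted problem. We show that a notch can be cut into a side of the optimal triangle at a cost of lower order than the area saved. Arbitrary measurable regions therefore achieve a strictly smaller leading constant than convex ones (Theorem~\ref{thm:nonconvex}). We do not determine that constant.

\paragraph*{Notation and Conventions}
From now on $\hbar=1$. Points of phase space are written $z=(x,p)$, and $\abs\Omega$ is the area of $\Omega\subseteq\RR^2$. A convex body is a compact convex set with nonempty interior. Its support function is $h_K(y)=\max_{z\in K}y\cdot z$, and $B_R$ is the closed disc of radius $R$ about the origin. Logarithms are natural. The letter $C$ denotes positive absolute constants that may change from line to line. For $\theta\in\{\pi/3,\pi/2\}$ we put
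\[
\gamma_\theta=2\Cl(\theta)/\pi^2 .
\]

\section{Region Estimators and Error Densities}
\label{sec:estimators}

The shift by $z=(x,p)$ acts on $L^2(\RR)$ as $(W_zf)(t)=e^{ip(t-x/2)}f(t-x)$. It turns a probe state $\rho$ into $\rho_z=W_z\rho W_z^\dagger$. Following \cite{walterrenes}, a \emph{region estimator} is a POVM $M$ with outcomes in a measurable space $Y$, together with a measurable set $\mathcal E\subseteq\RR^2\times Y$. On outcome $y$ it reports $\mathcal E_y=\{z:(z,y)\in\mathcal E\}$. A \emph{scheme} is a probe state together with a region estimator. With $\mathcal E_z=\{y:(z,y)\in\mathcal E\}$, its \emph{error probability} and \emph{area} are
\[
\sup_z\bigl(1-\tr\rho_zM(\mathcal E_z)\bigr)\qquad\text{and}\qquad\sup_y\abs{\mathcal E_y}.
\]
The shape of the region may depend on the outcome. We write $A_{\text{all}}(\eps)$ for the infimum of the area over all schemes with error probability at most $\eps$. The quantities $A_{\text{conv}}$, $A_{\text{sym}}$ and $A_{\text{ell}}$ are defined by allowing only convex sets, centrally symmetric convex sets, and ellipses as regions.

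For unit vectors $f,g\in L^2(\RR)$, define the \emph{error density}
\begin{equation}
\label{eq:density}
u_{f,g}(z)=\frac1{2\pi}\abs{\langle g,W_zf\rangle}^2=\frac1{2\pi}\Bigl|\int\overline{g(t)}f(t-x)e^{ipt}\,dt\Bigr|^2 .
\end{equation}
It is a probability density by Plancherel's theorem. For a Borel set $\Omega$, let
\[
\err(\Omega)=\inf_{f,g}\int_{\RR^2\setminus\Omega}u_{f,g}.
\]
The family of error densities is invariant under translations and, through the metaplectic representation, under $\mathrm{SL}_2(\RR)$ \cite{folland}. Hence $\err$ is invariant under affine maps of determinant one.

The next proposition reduces the estimation problem to the study of $\err$. It is a version for region estimators of the familiar reduction to covariant measurements \cite{holevo,werner}.

\begin{prp}
\label{prp:reduction}
Let $\mathcal C$ be a translation-invariant class of Borel sets. The infimum of the error probability over all schemes whose regions belong to $\mathcal C$ is $\inf_{\Omega\in\mathcal C}\err(\Omega)$.
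\end{prp}
\begin{IEEEproof}
Use the probe $f$ and the POVM $M(dy)=W_y\lvert g\rangle\langle g\rvert W_y^\dagger\,dy/2\pi$ on $Y=\RR^2$, and report $y+\Omega$. The difference $z-y$ has density $u_{f,g}$, so the error probability is the mass of $u_{f,g}$ outside $\Omega$. This gives one inequality.

Conversely, consider a scheme with error probability $\eps$. Let $P_n$ project onto the first $n$ eigenvectors of the number operator $\hat n$, and fix $0<s<1$. We claim that $\tr\rho_zP_n\to1$ as $n\to\infty$, uniformly on the disc $\abs z^2\le2sn$. Indeed,
\[
W_z^\dagger\hat nW_z=\abs z^2/2+(\hat n+x\hat x+p\hat p).
\]
If $\rho$ is supported on finitely many number states, the bracket has second moment $O(n)$, and the claim follows from Chebyshev's inequality. The general case follows by approximating $\rho$ in trace norm.

The measure $\tau(dy)=\tr P_nM(dy)P_n$ has total mass $n$. By the Radon--Nikodym theorem, $P_nM(dy)P_n=\sigma_y\,\tau(dy)$ with density operators $\sigma_y$. The disc has area $2\pi sn$, so Tonelli's theorem gives
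\[
sn\,(1-\eps-o(1))\le\frac1{2\pi}\int_{\RR^2}\tr\rho_zP_nM(\mathcal E_z)P_n\,dz=\int\tau(dy)\int_{\mathcal E_y}\frac{\tr\rho_z\sigma_y}{2\pi}\,dz .
\]
The last integrand is a mixture of error densities. Hence the right-hand side is at most $n(1-\inf_{\mathcal C}\err)$. Let $n\to\infty$ and then $s\to1$.
\end{IEEEproof}

We always have $u_{f,g}\le1/2\pi$, and the oscillator ground state gives $u_{f,f}(z)=e^{-\abs z^2/2}/2\pi$. This proves the elementary bounds
\begin{equation}
\label{eq:elementary}
2\pi(1-\eps)\le A_{\text{all}}(\eps)\le A_{\text{ell}}(\eps)\le2\pi\log(1/\eps).
\end{equation}

Our lower bound uses the uncertainty principle in the following form, which involves no moments.

\begin{lem}
\label{lem:marginal}
Let $u$ be an error density, with marginal $n(x)=\int u(x,p)\,dp$, and let $\delta>0$. For almost every $x$,
\[
\Bigl|\int u(x,p)e^{i\delta p}\,dp\Bigr|^2\le n(x+\delta)\,n(x-\delta).
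\]
\end{lem}
\begin{IEEEproof}
By \eqref{eq:density} and Plancherel's theorem, $n(x)=\int\abs{g(t)f(t-x)}^2dt$. Whenever this is finite, Plancherel's theorem also gives
\[
\Bigl|\int u(x,p)e^{i\delta p}\,dp\Bigr|\le\int\abs{g(t+\delta)f(t-x)}\,\abs{g(t)f(t+\delta-x)}\,dt .
\]
Now apply the Cauchy--Schwarz inequality.
\end{IEEEproof}

\section{The Monge--Amp\`ere Lower Bound}
\label{sec:lower}

We use the following classical facts \cite{chengyau,figalli}. For every convex body $K\subset\RR^2$, problem \eqref{intro:ma} has a unique convex solution that is continuous on $K$ and smooth in the interior. By the comparison principle, $K\subseteq K'$ implies $c(K)\le c(K')$. For an invertible affine map $T$, uniqueness gives $\phi_{TK}=\abs{\det T}\,\phi_K\circ T^{-1}$, so the ratio $c(K)/\abs K$ is affinely invariant. For a disc, $\phi_{B_R}(z)=(\abs z^2-R^2)/2$. Thus every ellipse has depth $\abs K/2\pi$.

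We first show that the tilts of a truncated error density satisfy Heisenberg's inequality, as long as the discarded mass is negligible for the tilt in question.

\begin{lem}
\label{lem:tilt}
Let $K$ be a convex body with $B_{R/2}\subseteq K\subseteq B_R$, where $R\ge10$, and put $\nu=R^{-2}$. Let $u$ be an error density whose mass outside $K$ is at most $\eps\in(0,1/2]$, and define
\[
F(y)=\log\int_Ke^{y\cdot z}u(z)\,dz\qquad(y\in\RR^2).
\]
Then $\det\nabla^2F(y)\ge1-\nu$ at every $y$ for which
\begin{equation}
\label{eq:good tilt}
F(y)\ge(1+\nu)h_K(y)+\log(32R^{22}\eps).
\end{equation}
\end{lem}
\begin{IEEEproof}
After a rotation, $y=(\lambda,0)$ with $\lambda\ge0$. Let $[x_-,x_+]$ be the projection of $K$ to the $x$-axis, so that $h_K(y)=\lambda x_+$ and $x_+\ge R/2$. Let $\EE$ denote expectation with respect to the probability density $e^{\lambda x-F(y)}u$ on $K$. Its covariance matrix is $\nabla^2F(y)$. Put
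\[
\xi=x-\EE x,\qquad\chi=p-\EE p-r\xi,
\]
where $r$ is chosen so that $\EE\,\xi\chi=0$. The variances $v_1=\EE\xi^2$ and $v_2=\EE\chi^2$ lie in $(0,R^2]$, and $\det\nabla^2F(y)=v_1v_2$.

Let $\delta=R^{-9}$ and $0<\kappa\le R^2$, and set $\alpha(x)=e^{\lambda\delta+\kappa\delta\xi}$. Since $\chi-p$ depends only on $x$, Lemma~\ref{lem:marginal} implies
\[
2\int u(x,p)\cos(\delta\chi)\,dp\le\alpha(x)\,n(x+\delta)+\alpha(x)^{-1}n(x-\delta).
\]
Let $\omega(x)=e^{\lambda x}$ on $[x_--\delta,x_++\delta]$ and $\omega(x)=0$ elsewhere. Multiplying by $\omega$ and integrating over $x$, we get $\int u\,\Theta\ge0$, where
\[
\Theta(x,p)=(\omega\alpha)(x-\delta)+(\omega/\alpha)(x+\delta)-2\omega(x)\cos(\delta\chi).
\]
On $K$ this function is
\[
\Theta=2e^{\lambda x}\bigl[e^{-\kappa\delta^2}\cosh(\kappa\delta\xi)-\cos(\delta\chi)\bigr].
\]
It vanishes unless $x\in[x_--2\delta,x_++2\delta]$, and on that interval $\kappa\delta\abs\xi\le1$. As $2\delta\le\nu x_+$, it follows that everywhere
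\[
\Theta\le8e^{\lambda(x_++2\delta)}\le8e^{(1+\nu)h_K(y)} .
\]
We split $\int u\,\Theta$ into the parts inside and outside $K$ and use \eqref{eq:good tilt}. This yields
\begin{equation}
\label{eq:test}
2\,\EE\bigl[e^{-\kappa\delta^2}\cosh(\kappa\delta\xi)-\cos(\delta\chi)\bigr]\ge-\tfrac14R^{-22}.
\end{equation}

On $K$ we have $\abs\xi\le2R$, so $t=\delta^2(\kappa^2\xi^2/2-\kappa)$ satisfies $\abs t\le2R^6\delta^2\le1$. Therefore $e^{-\kappa\delta^2}\cosh(\kappa\delta\xi)\le e^t\le1+t+t^2$. Also $\cos(\delta\chi)\ge1-\delta^2\chi^2/2$. Inserting these bounds into \eqref{eq:test} and dividing by $\delta^2$, we obtain
\[
\kappa^2v_1-2\kappa+v_2\ge-\tfrac14R^{-4}-8R^{-6}\ge-\nu^2/2\qquad(0<\kappa\le R^2).
\]
Since $\nu v_1\le1$, the choice $\kappa=\nu$ shows that $v_2\ge\nu/2$. The choice $\kappa=v_2$ gives $v_2(v_1v_2-1)\ge-\nu^2/2$. Hence $v_1v_2\ge1-\nu$.
\end{IEEEproof}

\begin{thm}[Monge--Amp\`ere lower bound]
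\label{thm:lower}
Every convex body with $\abs K\ge400$ satisfies
\[
\err(K)\ge10^{-4}\abs K^{-11}e^{-c(K)}.
\]
\end{thm}
\begin{IEEEproof}
By John's ellipsoid theorem, an affine map of determinant one brings $K$ into a position with $B_{R/2}\subseteq K\subseteq B_R$. Then $100\le R^2\le4\abs K/\pi$. Let $u$, $\eps$, $\nu$ and $F$ be as in Lemma~\ref{lem:tilt}. It suffices to bound $\eps$ from below, since the claim is trivial for densities with mass more than $1/2$ outside $K$.

Put $K'=(1+\nu)K$ and $\phi=(1+\nu)\phi_{K'}$, and consider the Legendre transform
\[
\Phi(y)=\max_{z\in K'}\bigl(y\cdot z-\phi(z)\bigr)\ge(1+\nu)h_K(y).
\]
Because $c(K)\le R^2/2$, we have $\Phi(0)=(1+\nu)^3c(K)\le c(K)+2$. Because $F\le h_K$, the difference $F-\Phi$ tends to $-\infty$ at infinity. It therefore has a global maximum at some point $y_0$.

The point $z_0=\nabla F(y_0)$ is the mean of a distribution on $K$, so it lies in the interior of $K'$. By the choice of $y_0$ and the convexity of $F$,
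\[
\Phi(y)-\Phi(y_0)\ge F(y)-F(y_0)\ge z_0\cdot(y-y_0)\qquad\text{for all }y.
\]
Thus $z_0$ is a subgradient of $\Phi$ at $y_0$, which means that $y_0=\nabla\phi(z_0)$. By the inverse function theorem, $\Phi$ is smooth near $y_0$, with $\nabla^2\Phi(y_0)=(\nabla^2\phi(z_0))^{-1}$. At the maximum we have $0\le\nabla^2F\le\nabla^2\Phi$, and so
\[
\det\nabla^2F(y_0)\le(1+\nu)^{-2}<1-\nu .
\]
By Lemma~\ref{lem:tilt}, condition \eqref{eq:good tilt} fails at $y_0$. Consequently,
\[
\log(32R^{22}\eps)>F(y_0)-\Phi(y_0)\ge F(0)-\Phi(0)\ge-\log2-c(K)-2 .
\]
The theorem follows because $64e^2(4/\pi)^{11}<10^4$.
\end{IEEEproof}

\section{Optimal Shapes}
\label{sec:shapes}

We now maximize the depth at fixed area. The first step is to describe it through a problem for the Laplacian. Write a convex body as
\[
K=\{(x,p):x_-\le x\le x_+,\ a(x)\le p\le b(x)\}.
\]
On the strip $x_-<x<x_+$, $\eta\in\RR$, define
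\[
O_K(x,\eta)=\max\{\eta a(x),\eta b(x)\},\qquad\psi_K(x,\eta)=\max_{a(x)\le p\le b(x)}\bigl(\eta p-\phi_K(x,p)\bigr).
\]
Both functions are continuous, and $c(K)=\max_x\psi_K(x,0)$. We shall use the Phragm\'en--Lindel\"of principle in the following form \cite{ransford}. A subharmonic function on a strip that is bounded above, and has upper limit at most zero at every finite boundary point, is nonpositive.

\begin{lem}
\label{lem:obstacle}
The function $\psi_K$ is the least continuous superharmonic majorant of $O_K$.
\end{lem}
\begin{IEEEproof}
We drop the subscript $K$. Clearly $\psi\ge O$. The function $\psi$ is concave in $x$, being a partial maximum of a concave function. Since $\phi$ is strictly convex on each chord, the maximizer $p_*$ is unique. It equals $\partial_\eta\psi$ and is nondecreasing in $\eta$.

Suppose that $a(x)<p_*<b(x)$. By the implicit function theorem $\psi$ is smooth nearby, and
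\[
\psi_{\eta\eta}=\frac1{\phi_{pp}},\qquad\psi_{xx}=-\phi_{xx}+\frac{\phi_{xp}^2}{\phi_{pp}}=-\frac1{\phi_{pp}}.
\]
So $\psi$ is harmonic near such a point.

Suppose instead that $p_*$ is an endpoint of the chord. Then $\psi=O$ at $(x,\eta)$. Moreover, $\psi(x,\cdot)$ is differentiable at $\eta$ and linear on a half-line starting there. A $C^2$ function that touches $\psi$ from below at this point therefore has nonpositive second derivative in $\eta$. Its second derivative in $x$ is nonpositive by concavity. In both cases, every $C^2$ function touching $\psi$ from below has nonpositive Laplacian at the point of contact. Hence $\psi$ is superharmonic.

Let $\Psi\ge O$ be continuous and superharmonic, and put $v=\max\{\psi-\Psi,0\}$. Where $v>0$ we have $\psi>O$, so $\psi$ is harmonic there. Thus $v$ is subharmonic. Furthermore $v\le\psi-O\le\max_p\abs{\phi(x,p)}$, which is bounded and tends to zero as $x\to x_\pm$. We conclude that $v=0$.
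\end{IEEEproof}

\medskip\subsubsection*{Triangles and Parallelograms}
For these shapes the solution of \eqref{intro:ma} is known. Up to normalization, it is the surface tension of lozenge and domino tilings \cite{kos}. We derive what we need in a form suited to Section~\ref{sec:achieve}. Let
\begin{equation}
\label{eq:w}
Q(x,\eta)=\sum_{k\ge1}\frac{e^{-k\abs\eta}\sin kx}{k^2},\qquad w(x+i\eta)=Q(x,\eta)+\tfrac12\abs\eta(\pi-x).
\end{equation}
The function $w$ is harmonic for $0<x<2\pi$ (Lemma~\ref{lem:technical} in the Appendix). We treat the two shapes together, using the following data.
\[
\begin{array}{l|ccccc}
&\theta&q(x,\eta)&\beta(x)&\vartheta(\eta)&m\\\hline
\text{triangle}&\pi/3&Q(x,\eta)&(\pi-x)/2&\arccos(e^{-\abs\eta}/2)&\Cl(\pi/3)\\
\text{rectangle}&\pi/2&Q(x,\eta)+Q(\pi-x,\eta)&\pi/2&\pi/2&2\Cl(\pi/2)
\end{array}
\]
With $\zeta=x+i\eta$, the function $q(x,\eta)+\abs\eta\beta(x)$ equals $w(\zeta)$ in the first case and $w(\zeta)+w(\pi-\zeta)$ in the second. From $\partial_xQ=-\log\abs{1-e^{ix-\abs\eta}}$ one reads off that, in both cases,
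\begin{equation}
\label{eq:monotone}
\begin{gathered}
q(\cdot,\eta)\text{ is odd and $2\pi$-periodic,}\\
\text{increasing on }[-\vartheta(\eta),\vartheta(\eta)],\text{ and decreasing on }[\vartheta(\eta),2\pi-\vartheta(\eta)].
\end{gathered}
\end{equation}
In particular, $q\ge0$ for $0\le x\le\pi$. Note that $\vartheta(0)=\theta$ and $\theta\le\vartheta\le\pi/2$, and that $m=q(\theta,0)$ is the maximum of $q(\cdot,0)$. The model shapes are
\[
K_\theta=\{(x,p):0\le x\le2\pi,\ \abs p\le2\beta(x/2)\}.
\]
They are a triangle of area $2\pi^2$ and a rectangle of area $4\pi^2$.

\begin{lem}
\label{lem:models}
We have $c(K_\theta)=4m$. Hence $c(K)=\gamma_{\pi/3}\abs K$ for every triangle, and $c(K)=\gamma_{\pi/2}\abs K$ for every parallelogram.
\end{lem}
\begin{IEEEproof}
The function $\Psi(x,\eta)=4q(x/2,\eta/2)+2\abs\eta\beta(x/2)$ is harmonic for $0<x<2\pi$, and it majorizes $O_{K_\theta}=2\abs\eta\beta(x/2)$. By Lemma~\ref{lem:obstacle}, $\Psi-\psi_{K_\theta}$ is nonnegative and subharmonic. It is at most $4q(x/2,\eta/2)$, which is bounded and vanishes on the boundary of the strip. Hence $\psi_{K_\theta}=\Psi$ and $c(K_\theta)=4m$. The rest follows from affine invariance.
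\end{IEEEproof}

\begin{thm}
\label{thm:shapes}
Every convex body $K\subset\RR^2$ satisfies $c(K)\le\gamma_{\pi/3}\abs K$, with equality if and only if $K$ is a triangle. If $K$ is centrally symmetric, then $c(K)\le\gamma_{\pi/2}\abs K$.
\end{thm}
\begin{IEEEproof}
For all but countably many directions, each of the two supporting lines in that direction meets $K$ in a single point. Choose such a direction as the vertical one. If $K$ is a quadrilateral, avoid the directions of its diagonals as well. After an affine map, the two points of contact are $(0,0)$ and $(1,0)$.

The functions $b$ and $-a$ are now concave and continuous on $[0,1]$, and they vanish at the endpoints. By the Green function representation of such functions, they are mixtures of the tents $\Lambda_t(x)=\min\{x/t,(1-x)/(1-t)\}$:
\[
b=\int\Lambda_t\,d\mu_+(t),\qquad-a=\int\Lambda_t\,d\mu_-(t).
\]
Here $\mu_+=-t(1-t)b''$ and $\mu_-=t(1-t)a''$ are positive measures on $(0,1)$. Each tent has integral $1/2$, so $\mu=\mu_++\mu_-$ has total mass $2\abs K$.

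Let $\Delta_t=\{(x,p):0\le x\le1,\ 0\le p\le\Lambda_t(x)\}$, and define
\[
\Psi(x,\eta)=\int\psi_{\Delta_t}(x,\eta)\,d\mu_+(t)+\int\psi_{\Delta_t}(x,-\eta)\,d\mu_-(t).
\]
The integrands are jointly continuous and lie between $0$ and $\abs\eta+C$. Hence $\Psi$ is continuous and superharmonic. Since $O_{\Delta_t}=\max\{\eta,0\}\Lambda_t(x)$, it majorizes $O_K$. Lemmas~\ref{lem:obstacle} and \ref{lem:models} give
\begin{equation}
\label{eq:mixture}
c(K)\le\max_x\int\psi_{\Delta_t}(x,0)\,d\mu(t)\le\int\tfrac12\gamma_{\pi/3}\,d\mu=\gamma_{\pi/3}\abs K .
\end{equation}

The function $\phi_{\Delta_t}$ has a unique minimum. By affine symmetry it lies at the centroid, whose abscissa is $(1+t)/3$. Equality in \eqref{eq:mixture} therefore forces $\mu$ to be concentrated at a single $t$. Then $K$ is a triangle or a quadrilateral with a vertical diagonal, and we have excluded the latter.

If $K$ is centrally symmetric, then $a(x)=-b(1-x)$. The sets
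\[
\Pi_t=\{(x,p):0\le x\le1,\ -\Lambda_t(1-x)\le p\le\Lambda_t(x)\}
\]
are parallelograms of area one. We have $O_K=\int O_{\Pi_t}\,d\mu_+(t)$, and $\mu_+$ has total mass $\abs K$. The same argument with $\Psi=\int\psi_{\Pi_t}\,d\mu_+(t)$ gives $c(K)\le\gamma_{\pi/2}\abs K$.
\end{IEEEproof}

\section{Achievability}
\label{sec:achieve}

We construct wave functions whose logarithmic modulus in the complex plane follows the harmonic function of Lemma~\ref{lem:models}. For real $N\ge1$ and $\abs{\re\zeta}<2\pi$, let
\begin{equation}
\label{eq:S}
S_N(\zeta)=\frac{N^{N\zeta}\,e^{Nr(\zeta)}}{\Gamma(\frac12+N\zeta)},\qquad r(\zeta)=-\int_0^\zeta\log\frac{\sin(t/2)}{t/2}\,dt .
\end{equation}
Put $G(\zeta)=S_N(\zeta)$ for the triangle and $G(\zeta)=S_N(\zeta)S_N(\pi-\zeta)$ for the rectangle. By Lemma~\ref{lem:technical}, $G$ is holomorphic near the strip $\Sigma=\{-\pi/2\le\re\zeta\le11\pi/6\}$, and on this strip
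\begin{equation}
\label{eq:G bound}
\abs{G(x+i\eta)}\le C\exp\bigl(N[q(x,\eta)+\abs\eta\beta(x)]\bigr).
\end{equation}
On $[0,\pi]$ the reverse inequality also holds, with another constant.

Let $k$ be the restriction of $G$ to the interval $I=[-\theta,2\pi-\theta]$, extended by zero. Thus $G$ is cut off at two consecutive minima of $q(\cdot,0)$. Since $q(\cdot,0)$ is smooth near its maximum at $\theta$,
\begin{equation}
\label{eq:norm}
\norm k^2\ge C^{-1}N^{-1/2}e^{2Nm}.
\end{equation}
The measurement and the probe are given by the unit vectors
\[
g(t)=N^{-1/4}\,\overline{k(t/\sqrt N)}\big/\norm k,\qquad f(t)=g(-t).
\]
Substituting them into \eqref{eq:density} shows that, for any Borel set $\Omega$,
\begin{equation}
\label{eq:tail}
\err(\sqrt N\,\Omega)\le\frac N{2\pi\norm k^4}\int_{\RR^2\setminus\Omega}\abs V^2,\qquad V(x,p)=\int k(s)\,\overline{k(x-s)}\,e^{iNps}\,ds .
\end{equation}

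\begin{lem}
\label{lem:contour}
Let $G$ be any function that is holomorphic near $\Sigma$ and satisfies \eqref{eq:G bound}, and define $k$ and $V$ as above. Let
\[
K^+=\{(x,p):0\le x\le2\pi,\ \abs p\le2\beta(x/2)+1/N\}.
\]
Then $\int_{\RR^2\setminus K^+}\abs V^2\le C/N$.
\end{lem}
\begin{IEEEproof}
First consider $x\notin[0,2\pi]$, and write $x=x_1+x_2$ with $x_1,x_2\in I$. If $x<0$, then $-\theta\le x_2\le-x_1\le\theta$. If $x>2\pi$, then $\theta\le2\pi-x_1\le x_2\le2\pi-\theta$. In either case \eqref{eq:monotone} gives $q(x_2,0)\le-q(x_1,0)$, so that $\abs{k(x_1)k(x_2)}\le C$. By Plancherel's theorem, $\int\abs{V(x,p)}^2dp\le C/N$. As $V$ vanishes for $x\notin2I$, these values of $x$ contribute at most $C/N$ in total.

Now let $0\le x\le2\pi$, and write $p=2\beta(x/2)+d$. The integrand of $V$ extends holomorphically as $G(s)\overline{G(x-\bar s)}e^{iNps}$. Since $\beta$ is affine, its modulus at $s=\sigma+i\eta$ with $\eta\ge0$ is at most
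\begin{equation}
\label{eq:integrand}
C\exp\bigl(N[q(\sigma,\eta)+q(x-\sigma,\eta)-d\eta]\bigr).
\end{equation}
Define
\[
\sigma_1(\eta)=\begin{cases}-\vartheta(\eta)&\text{if }x\le2\pi-2\theta,\\2\pi-\vartheta(\eta)&\text{if }x>2\pi-2\theta,\end{cases}\qquad\sigma_2(\eta)=x-\sigma_1(\eta).
\]
The range of integration is $I\cap(x-I)$, and its endpoints are $\sigma_1(0)$ and $\sigma_2(0)$. The two curves $\sigma_j(\eta)+i\eta$, $\eta\ge0$, are disjoint, lie in $\Sigma$, and satisfy $\abs{\sigma_j'}\le1$. The region between them is invariant under $s\mapsto x-\bar s$, so \eqref{eq:integrand} holds throughout it.

Suppose that $d>0$. Since $q$ is bounded, \eqref{eq:integrand} tends to zero uniformly as $\eta\to\infty$. By Cauchy's theorem, $V(x,p)$ is the difference of the integrals along the two curves. By \eqref{eq:monotone},
\[
q(\sigma_1(\eta),\eta)=-\max_\sigma q(\sigma,\eta).
\]
So on both curves the sum of the two $q$-terms in \eqref{eq:integrand} is nonpositive. It follows that $\abs{V(x,p)}\le C/(Nd)$.

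The same bound holds at $p=-2\beta(x/2)-d$, by using the mirror curves in the lower half-plane. Integrating $\abs V^2$ over $d>1/N$ and $0\le x\le2\pi$ gives at most $C/N$.
\end{IEEEproof}

\begin{thm}
\label{thm:achieve}
If $K$ is a triangle or a parallelogram with $\abs K\ge400$, then $\err(K)\le C\abs K\,e^{-c(K)}$.
\end{thm}
\begin{IEEEproof}
After an affine map of determinant one, $K=\sqrt N(1+1/N)K_\theta$ for some $1\le N\le\abs K$. This set contains $\sqrt NK^+$. Combining \eqref{eq:norm}, \eqref{eq:tail} and Lemma~\ref{lem:contour}, we find $\err(K)\le CNe^{-4Nm}$. Finally, $c(K)=4m(N+2+1/N)\le4Nm+12m$ by Lemma~\ref{lem:models}.
\end{IEEEproof}

\section{Asymptotics}
\label{sec:asymptotics}

The lower bound and the construction now match.

\begin{thm}[Minimal area of convex confidence regions]
\label{thm:main}
As $L=\log(1/\eps)\to\infty$,
\[
A_{\text{conv}}(\eps)=\frac L{\gamma_{\pi/3}}+O(\log L),\qquad A_{\text{sym}}(\eps)=\frac L{\gamma_{\pi/2}}+O(\log L).
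\]
These values are achieved by schemes that report translates of a triangle and of a parallelogram, respectively.
\end{thm}
\begin{IEEEproof}
Let $\gamma$ be $\gamma_{\pi/3}$ or $\gamma_{\pi/2}$ according to the class of regions, and let $A\ge400$. Regions of area zero have $\err=1$. Any other region in the class with area at most $A$ is contained in a convex body in the class with area exactly $A$. By Proposition~\ref{prp:reduction} and Theorems~\ref{thm:lower}, \ref{thm:shapes} and \ref{thm:achieve}, the infimum $\eps_A$ of the error probability over schemes of area at most $A$ satisfies
\begin{equation}
\label{eq:two-sided}
10^{-4}A^{-11}e^{-\gamma A}\le\eps_A\le CAe^{-\gamma A}.
\end{equation}
Since $\eps_A$ is nonincreasing in $A$, the claim follows by inverting these bounds.
\end{IEEEproof}

For ellipses, Theorem~\ref{thm:lower} and \eqref{eq:elementary} give $A_{\text{ell}}(\eps)=2\pi L+O(\log L)$. This agrees with the known optimality of Gaussians for that shape.

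\begin{cor}
\label{cor:rigid}
Let $K_n$ be convex bodies with $\abs{K_n}\to\infty$ and $-\log\err(K_n)/\abs{K_n}\to\gamma_{\pi/3}$. Let $T_n$ be affine maps with $B_1\subseteq T_nK_n\subseteq B_2$. Then every limit point of the sequence $T_nK_n$ in the Hausdorff metric is a triangle.
\end{cor}
\begin{IEEEproof}
Theorems~\ref{thm:lower} and \ref{thm:shapes} give $c(K_n)/\abs{K_n}\to\gamma_{\pi/3}$. This ratio is affinely invariant. It is also continuous on convex bodies, because $c$ is monotone and homogeneous. Every limit point is therefore a case of equality in Theorem~\ref{thm:shapes}.
\end{IEEEproof}

\medskip\subsubsection*{Ambiguity Functions}
In radar one takes $f=g$, and $2\pi u_{f,f}$ is then the squared modulus of the ambiguity function of the waveform $f$. In this case the symmetric constant governs all convex sets.

\begin{cor}
\label{cor:radar}
As $A\to\infty$, the infimum of $\int_{\RR^2\setminus K}u_{f,f}$ over unit vectors $f$ and convex sets $K$ of area at most $A$ is $\exp(-\gamma_{\pi/2}A+O(\log A))$.
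\end{cor}
\begin{IEEEproof}
The density $u_{f,f}$ is even. Its mass outside the symmetric set $K\cap(-K)$ is therefore at most twice its mass outside $K$, and the lower bound follows from \eqref{eq:two-sided}. For the upper bound, note that $k(\pi-s)=k(s)$ in the construction for the rectangle. Thus $f$ is a translate of $g$, and $u_{g,g}$ is a translate of $u_{f,g}$.
\end{IEEEproof}

\medskip\subsubsection*{Non-Convex Regions}
The estimate in Lemma~\ref{lem:contour} has room to spare away from the vertices of the triangle. We use this to remove part of a side.

\begin{thm}
\label{thm:nonconvex}
We have
\[
\limsup_{\eps\to0}\frac{A_{\text{all}}(\eps)}{A_{\text{conv}}(\eps)}<1 .
\]
In particular, for sufficiently small $\eps$, no scheme that reports only convex regions has minimal area among all schemes.
\end{thm}
\begin{IEEEproof}
Fix a small $\delta>0$ and put $\lambda=\delta^{9/8}$. If $\delta$ is small enough, then
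\begin{equation}
\label{eq:notch}
2\delta\eta\le\tfrac12e^{-\eta}+\lambda e^{\eta/4}\qquad\text{for all }\eta\ge0 .
\end{equation}
Indeed, for $\eta\le\frac34\log(1/\delta)$ we have $e^{-\eta}\ge\delta^{3/4}\ge4\delta\eta$. For larger $\eta$ we have $\delta^{1/8}\ge e^{-\eta/6}$, and so $\lambda e^{\eta/4}\ge\delta e^{\eta/12}\ge2\delta\eta$.

We repeat the construction for the triangle, with $N\ge1/\delta$ and
\[
G(\zeta)=S_N(\zeta)\exp\bigl(-N\lambda\,e^{-i(\zeta-\pi/2)/4}\bigr).
\]
On $\Sigma$ we have $\abs{\re\zeta-\pi/2}/4\le\pi/3$. The new factor therefore has modulus at most $\exp(-\frac12N\lambda e^{\eta/4})$ there, where $\eta=\im\zeta$. In particular \eqref{eq:G bound} still holds, and Lemma~\ref{lem:contour} applies. On the real axis the new factor has modulus at least $e^{-N\lambda}$, so \eqref{eq:norm} holds with $m-\lambda$ in place of $m$.

Consider the set
\[
Z=\{(x,p):\pi\le x\le4\pi/3,\ p\ge\pi-x/2-\delta\}.
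\]
For $(x,p)\in Z$, the number $d=p-2\beta(x/2)$ is at least $-\delta$. The bound \eqref{eq:integrand} now improves to
\begin{equation}
\label{eq:improved}
C\exp\bigl(N[Q(\sigma,\eta)+Q(x-\sigma,\eta)-d\eta-\lambda e^{\eta/4}]\bigr).
\end{equation}
This tends to zero as $\eta\to\infty$ for either sign of $d$. We may therefore deform the contour to the same two curves as before, with $\sigma_1=-\vartheta$ and $\sigma_2=x+\vartheta$. Since $\sigma_2\in[\pi,2\pi]$, we have $Q(\sigma_2,\eta)\le0$. Moreover,
\[
Q(\sigma_1,\eta)\le-Q(\pi/2,\eta)\le-e^{-\eta}+\tfrac19e^{-3\eta}\le-\tfrac12e^{-\eta}.
\]
By \eqref{eq:notch}, the bound \eqref{eq:improved} is at most $Ce^{-N(d+2\delta)\eta}$ on both curves. Hence $\abs V\le C/(N(d+2\delta))$ on $Z$, and
\[
\int_Z\abs V^2\le\frac C{N^2\delta}\le\frac CN .
\]

Let $\Omega=K^+\setminus Z$. By \eqref{eq:tail},
\[
\err(\sqrt N\,\Omega)\le CNe^{-4N(m-\lambda)},\qquad\text{while}\qquad\abs{\sqrt N\,\Omega}\le N(2\pi^2-\pi\delta/3)+4\pi .
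\]
Letting $N\to\infty$ and using Proposition~\ref{prp:reduction}, we obtain
\[
\limsup_{\eps\to0}\frac{A_{\text{all}}(\eps)}{\log(1/\eps)}\le\frac{2\pi^2-\pi\delta/3}{4\Cl(\pi/3)-4\delta^{9/8}} .
\]
For small $\delta>0$ the right-hand side is strictly less than $1/\gamma_{\pi/3}$. The claim now follows from Theorem~\ref{thm:main}.
\end{IEEEproof}

\section{Conclusion}

For convex regions and high confidence, we have answered the question of Walter and Renes about position and momentum shifts with sharp constants. The Gaussian scheme, which is optimal for the mean-square error, is off by a constant factor in the area. Parallelograms improve on ellipses, triangles improve on parallelograms, and no convex shape improves on triangles at leading order.

Three questions remain. The first is the leading constant for arbitrary regions. Theorem~\ref{thm:nonconvex} shows that it is smaller than the convex one, but the gain we prove is tiny and gives no indication of the optimal shape. The second is whether the depth $c(K)$ is the exact error exponent for every convex shape. We have shown this only for ellipses, parallelograms and triangles. The third is the case of several degrees of freedom, where the uncertainty principle constrains each symplectic eigenvalue of the tilted covariance matrix and not only its determinant.

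\appendix[A Technical Lemma]

\begin{lem}
\label{lem:technical}
The function $w$ in \eqref{eq:w} is harmonic for $0<\re\zeta<2\pi$. The function $S_N$ in \eqref{eq:S} is holomorphic for $\abs{\re\zeta}<2\pi$ and satisfies $\abs{S_N}\le Ce^{Nw}$ there. On $[0,\pi]$ it also satisfies $\abs{S_N}\ge C^{-1}e^{Nw}$.
\end{lem}
\begin{IEEEproof}
The function $\sin(t/2)/(t/2)$ has no zeros in the strip $\abs{\re t}<2\pi$. We take the branch of its logarithm that vanishes at $0$. Then $r$ and $S_N$ are holomorphic in the strip. We claim that, with the principal logarithm,
\begin{equation}
\label{eq:w identity}
w(\zeta)=\re\bigl[\zeta-\zeta\log\zeta+r(\zeta)\bigr]\qquad(\abs{\re\zeta}<2\pi).
\end{equation}
In the upper half of the strip, $w$ is the real part of $-i\Li_2(e^{i\zeta})+i(\zeta-\pi)^2/4$, where $\Li_2(v)=\sum_{k\ge1}v^k/k^2$. The derivative of this function is
\[
-\log(1-e^{i\zeta})+i(\zeta-\pi)/2=-\log\bigl(2\sin(\zeta/2)\bigr),
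\]
with the branch that is real on $(0,2\pi)$. The bracket in \eqref{eq:w identity} has the same derivative. Both sides of \eqref{eq:w identity} are continuous, vanish at $0$, and are invariant under complex conjugation. This proves \eqref{eq:w identity}, and with it the harmonicity of $w$.

By Stirling's formula and continuity, the ratio $\abs{\Gamma(\frac12+v)}/\abs{e^{v\log v-v}}$ is bounded above and below by positive constants on the closed half-plane $\re v\ge0$. For $\re v<0$, the reflection formula gives
\[
\frac1{\abs{\Gamma(\frac12+v)}}=\frac{\abs{\Gamma(\frac12-v)\cos\pi v}}\pi\le C\,\abs{e^{v-v\log(-v)}}\,e^{\pi\abs{\im v}}=C\,\abs{e^{v-v\log v}} .
\]
For $v=N\zeta$ we have $N^ve^{v-v\log v}=e^{N(\zeta-\zeta\log\zeta)}$. Both bounds on $S_N$ now follow from \eqref{eq:w identity}.
\end{IEEEproof}

\end{document}
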